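\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ad}{\mathsf{Ad}}
\newcommand{\One}{\mathsf{One}}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\allowdisplaybreaks

\title{Instance-optimal Active Regression for Multiple Models,\\ With and Without Adaptivity}
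\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ models are trained on one dataset, each queried label serves all of them. The known way to exploit this is to sample every instance according to its largest Lewis weight across the $k$ representations. This can cost $k$ times as much as training one model, and it was not known when that cost is necessary.

For linear prediction layers of dimension at most $d$ under the squared loss, we determine the label complexity of \emph{every} collection of representations, up to a factor $O(\log(kd))$ in the number of labels and a constant factor in the accuracy. With adaptive queries, it is the cost of the hardest single model \emph{plus} a fractional hitting number. With one-shot queries, it is the value of a semidefinite program. The largest gap between the two is quadratic: $\tilde O(k+d)$ against $\Omega(kd)$ labels.

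The additive upper bound extends to nonlinear models. For every $p\ge1$, two rounds of queries attain it for the $\ell_p$ loss, for Lipschitz neurons and for any models that can each be learned by i.i.d.\ importance sampling.
\end{abstract}

\section{Introduction}

A learning system is often deployed as many networks of different sizes, all trained on the same labels. Active learning (AL) for multiple target models asks how few labels suffice to train all of them~\cite{TH22}. The difficulty is that each backbone represents the data differently, so the models disagree about which instances are informative.

Huang, Li, Sun and Tang~\cite{HLST24} formulated this task as active regression. The $j$-th backbone gives a known feature matrix $A^j\in\R^{n\times d_j}$, where $j\in[k]$ and $d=\max_jd_j$. The label vector $y\in\R^n$ is arbitrary and can only be queried entry by entry. For an $L$-Lipschitz activation $f$ with $f(0)=0$, they find $\hat\theta^1,\dots,\hat\theta^k$ such that
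\begin{equation}\label{eq:neuron}
\norm{f(A^j\hat\theta^j)-y}_p^p\le C_p\big(\norm{f(A^j\theta)-y}_p^p+\eps L^p\norm{A^j\theta}_p^p\big),
\end{equation}
where $\theta$ is optimal for model $j$. Their algorithm is one-shot: it chooses all queries before seeing a label. It uses $\tilde O(Td^{\max\{p/2-1,0\}}/\eps^4)$ queries, where
\[
T=\sum_{i=1}^n\max_{j\in[k]}w_i(A^j)
\]
and $w_i$ is the $\ell_p$ Lewis weight. In the basic case of linear layers and squared loss, one asks for the relative-error guarantee
\begin{equation}\label{eq:goal}
\norm{A^j\hat\theta^j-y}_2^2\le(1+\eps)\OPT_j\quad\text{for all }j\in[k],\qquad \OPT_j=\min_\theta\norm{A^j\theta-y}_2^2 .
\end{equation}
The same sampling rule attains \eqref{eq:goal} with $\tilde O(T/\eps)$ queries, by the standard analysis of leverage scores. A single model needs only $O(d/\eps)$ queries~\cite{CP19}.

The sum $T$ ranges from $d$ to $kd$. Huang et al.\ found that it grows slowly with $k$ on their benchmarks, and that one-shot querying competes with iterative querying there. Two questions remain. How many labels does a given collection of models actually require? How much is lost by querying in one shot? We answer both for \eqref{eq:goal}, for every collection of feature matrices.

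\paragraph{Theoretical Results.} Call a set $I$ of instances \emph{influential} if $\sum_{i\in I}v_i^2>\eps\norm{v}_2^2$ for some prediction vector $v=A^j\theta$ of some model. The \emph{detection number} $H_\eps$ is the least total mass of a nonnegative weighting of the instances that gives mass at least $1$ to every influential set. It measures the cost of seeing just one label in an influential set. It is at most $T/\eps$, and it can be independent of $d$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every $A^1,\dots,A^k$, the optimal number of adaptive queries for \eqref{eq:goal} is
\[
(\text{optimal number of queries for the hardest single model})+H_\eps ,
\]
up to a factor $O(\log(2kd))$ and a constant-factor change of $\eps$. In particular, $\tilde O(d/\eps+H_{\Omega(\eps)})$ queries suffice. They can be made in $O(\log(2k))$ rounds.
\end{theorem}

The cost of fitting $d$ parameters is therefore paid only once, up to the logarithm, however different the representations are. One-shot algorithms behave differently.

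\begin{theorem}[Informal version of Theorem~\ref{thm:one} and Corollary~\ref{cor:gap}]
For every $A^1,\dots,A^k$, the optimal number of one-shot queries for \eqref{eq:goal} is, in the same sense, the value of an explicit semidefinite program. It exceeds the adaptive number by a factor of at most $\tilde O(\min\{k,d\})$. There are instances that need $\Omega(kd)$ one-shot queries and only $\tilde O(k+d)$ adaptive ones.
\end{theorem}

The sum $T$ describes neither complexity: it can be $\Omega(k)$ when $O(\log k)$ one-shot queries suffice. Our last result shows that the additive upper bound does not depend on linearity.

\begin{theorem}[Informal version of Theorem~\ref{thm:general}]
Fix $p\ge1$ and the accuracy. Suppose each of $k$ arbitrary models can be learned under the $\ell_p$ loss from $m$ i.i.d.\ queries, drawn from its own distribution. Then all of them can be learned with $\tilde O(m+H)$ queries in two rounds, where $H$ is the corresponding detection number. For \eqref{eq:neuron}, the product $Td^{\max\{p/2-1,0\}}/\eps^4$ improves to the sum $d^{\max\{p/2,1\}}/\eps^3+H$.
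\end{theorem}

These results concern the number of labels. The one-shot algorithm runs in polynomial time, but we make no such claim for the adaptive ones. Instance optimality is proved only for \eqref{eq:goal}.

\section{Related Work}

Tang and Huang~\cite{TH22} introduced AL for multiple target models and gave an iterative, disagreement-based method for classification. The closest work to ours is \cite{HLST24}. Christoffel sampling for unions of subspaces~\cite{ACD23} leads to the same pointwise maximum of leverage scores. These sampling results are upper bounds. To our knowledge, no lower bound matching an algorithm on every collection of feature matrices was known, with or without adaptivity.

For a single model, the worst-case complexity is well understood. Chen and Price~\cite{CP19} settled least squares, and Musco et al.~\cite{MMWY22} treated $\ell_p$ regression. For Lipschitz neurons, the bounds of \cite{GHM23,HLST24} were improved by Gajjar et al.~\cite{GTX24} and by Li and Tai~\cite{LT25}, who obtain a $(1+\eps)$-approximation with $\tilde O(d^{\max\{p/2,1\}}/\eps^{\max\{p,2\}})$ queries. In et al.~\cite{ILTW26} handle unknown activations, and Gajjar et al.~\cite{GKM26} exploit constraints on $\theta$. All these algorithms are non-adaptive. Applying their sampling rules to $k$ models through the maximum of the scores again multiplies the cost by as much as $k$. For binary classification with a finite class, Price and Zhou~\cite{PZ23} compete with the best algorithm on each instance, also up to a logarithm and a constant change in accuracy.

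Several of our tools have earlier sources. Heinrich~\cite{Hei23} showed that adaptivity helps polynomially in vector-valued mean computation, and our separating example has a similar block structure. He and Owen~\cite{HO14} fit mixture weights for importance sampling from data. Our update of these weights is a form of Soft-Bayes~\cite{OLL17}. Our pseudo-labels combine weighted majority~\cite{LW94}, halving with membership queries~\cite{Heg95}, and the leave-one-out arguments of \cite{FW02,CLM15}.

\section{Our Approach}

\subsection{Preliminaries}

\paragraph{Notation.} We assume that each $A^j$ has full column rank $d_j\ge1$. Let $V^j$ be its column space, and let the columns of $U^j\in\R^{n\times d_j}$ be an orthonormal basis of $V^j$. Rows of a matrix are denoted by the corresponding lowercase letter, so the leverage scores are $\norm{u^j_i}^2$. We take $A^j=U^j$ when $p=2$. By Pythagoras, \eqref{eq:goal} then reads
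\begin{equation}\label{eq:goal2}
\norm{\hat\theta^j-U^{j\top}y}^2\le\eps\,\OPT_j .
\end{equation}
Here $\norm\cdot$ is the Euclidean or operator norm, while $\norm\cdot_F$ and $\norm\cdot_*$ are the Frobenius and nuclear norms. For $I\subseteq[n]$, the subscript in $x_I$ or $U_I$ sets the entries or rows outside $I$ to zero, and $q(I)=\sum_{i\in I}q_i$. We use $0/0=0$ and $a/0=\infty$ for $a>0$. The symbols $\lesssim$ and $\lesssim_p$ hide absolute constants and constants depending on $p$, and $\tilde O$ hides logarithms of $k,d,1/\eps$.

Let $\Ad(\eps)$ be the least $m$ such that some randomized algorithm, which may depend on the matrices, makes at most $m$ queries and attains \eqref{eq:goal} with probability at least $0.9$ for every $y$. Define $\One(\eps)$ in the same way for algorithms whose query set does not depend on $y$.

\paragraph{Complexity Parameters.} Our bounds involve three quantities.

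\begin{definition}[Detection Number]
Let $p\ge1$ and $\eps\in(0,1)$, and let $\cF\subseteq\R^n$ contain a nonzero vector. A vector $q\in\R^n_{\ge0}$ is a \emph{detector} if $q(I)<1$ implies $\norm{v_I}_p^p\le\eps\norm v_p^p$ for all $v\in\cF$. Let $H_{\eps,p}(\cF)$ be the least value of $\norm q_1$ over detectors. We write $H_{\eps,p}$ when $\cF=\bigcup_jV^j$, and $H_\eps=H_{\eps,2}$.
\end{definition}

Taking $I=[n]$ shows that a detection number is at least $1$. Every $v\in V^j$ satisfies $|v_i|^p\le d^{\max\{p/2-1,0\}}w_i(A^j)\norm v_p^p$ (see \cite[Lemma 5]{LT25}). Hence $H_{\eps,p}\le d^{\max\{p/2-1,0\}}T/\eps$.

\begin{definition}[Single-model Cost]
Let $F_j=\{i:\norm{u_i^j}^2>\eps\}$. Obtain $Z^j$ from $U^j_{F_j^c}$ by setting to zero all singular values that are at most $\sqrt\eps$. Put $D_\eps=\max_j\norm{Z^j}_F^2/\eps$.
\end{definition}

We have $D_\eps\le d/\eps$, with equality when all leverage scores are at most $\eps$. A detector has $q_i\ge1$ on $F=\bigcup_jF_j$, so $|F|\le H_\eps$.

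\begin{definition}[Smoothed Maximum Leverage]
Let $T_\eps$ be the minimum of $\sum_it_i$, where $t_i=\min\{1,\max_j\norm{b_i^j}^2/\eps\}$, over matrices $B^1,\dots,B^k$ with $\norm{B^j-U^j}\le\sqrt\eps$.
\end{definition}

The choice $B^j=U^j$ gives $T_\eps\le T/\eps$ and corresponds to the sampling rule of \cite{HLST24}.

\paragraph{Trimmed Sums.} Given an optimal detector $q$ of mass $H$, set
\begin{equation}\label{eq:mu}
\mu_i=\frac{q_i+1/n}{H+1},\qquad\gamma=\frac1{10(H+1)} .
\end{equation}
Then $\mu$ is a distribution of full support, $1/\gamma\le20H$, and $\mu(I)\le9\gamma$ implies $q(I)<1$. For $H=H_\eps$ this gives
\begin{equation}\label{eq:light}
\mu(I)\le9\gamma\quad\Longrightarrow\quad\norm{U^j_I}\le\sqrt\eps\quad\text{for all }j.
\end{equation}
For $g\in\R^n_{\ge0}$, $\alpha\in(0,1)$ and i.i.d.\ indices $i_1,\dots,i_m\sim\mu$, define
\[
[g]_\alpha=\min_{\mu(I)\le\alpha}\sum_{i\notin I}g_i,\qquad \est(g)=\frac1m\sum_{t=1}^m\frac{g_{i_t}}{\mu_{i_t}} .
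\]

\begin{lemma}\label{lem:trim}
We have $\E\est(g)=\sum_ig_i$ and $\Pr\{[g]_\alpha>2\est(g)\}\le e^{-\alpha m/8}$.
\end{lemma}
\begin{proof}
The first claim is immediate. Let $X=g_i/\mu_i$ for $i\sim\mu$, and let $b\ge0$ be least with $\Pr\{X>b\}\le\alpha$. If $b=0$, then $[g]_\alpha=0$. Otherwise $\Pr\{X\ge b\}\ge\alpha$, so $M=\E\min\{X,b\}\ge\max\{\alpha b,[g]_\alpha\}$. By the Chernoff bound, the average of $m$ copies of $\min\{X,b\}$ is below $M/2$ with probability at most $e^{-mM/(8b)}$.
\end{proof}

\begin{fact}[Median Selection~\cite{NY83}]\label{fact:median}
Among $\ell$ points of a normed space, select one that is the center of a smallest ball containing more than half of the points. If more than half lie within distance $R$ of $x$, the selected point lies within $3R$ of $x$. If the points are independent and each lies within $R$ of $x$ with probability at least $3/4$, this fails with probability at most $e^{-\ell/8}$.
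\end{fact}

\subsection{An Observation}

The following calculation motivates the algorithm. Let $\pi^j$ be the distribution proportional to the leverage scores of model $j$. Suppose that we estimate $U^{j\top}r$, for some vector $r$, by importance sampling from a distribution $\pi$. The second moment of one sample is $d_j\sum_ir_i^2\pi_i^j/\pi_i$. Controlling it for all $j$ and all $r$ forces $\pi$ to dominate every $\pi^j$, which is how $T$ arises.

For a single $r$ one can do much better. Let $\pi$ maximize $\sum_ir_i^2\log\pi_i$ over the mixtures of $\pi^1,\dots,\pi^k$. The first-order condition, familiar from log-optimal portfolios~\cite{CT06}, is
\[
\sum_ir_i^2\,\pi^j_i/\pi_i\le\norm r^2\qquad\text{for every }j .
\]
Thus one distribution serves all $k$ models at the single-model rate.

Two obstacles remain. First, $\pi$ depends on the unknown $r$. We show that $O(H_\eps\log(2k))$ labels suffice to learn it, apart from sets that are negligible by \eqref{eq:light}. Second, the models have different residuals, whereas the calculation needs a common $r$. We therefore construct pseudo-labels $\tilde y$ that are essentially as accurate as the best model, and let all models share $r=y-\tilde y$.

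\subsection{The Algorithm}

Algorithm~\ref{alg:mix} learns the mixture. It has query access to $g\in\R_{\ge0}^n$ and receives a number $\Delta\ge0$. In terms of its output $\bar\pi$, define
\begin{equation}\label{eq:I}
h_i=\min\Big\{1,\frac{\gamma g_i}{\Delta\mu_i}\Big\},\qquad I_j=\{i:h_i=1\text{ or }h_i\pi_i^j>\bar\pi_i\}.
\end{equation}
The set $I_j$ is unknown, but whether $i\in I_j$ can be decided from $g_i$.

\begin{algorithm}[ht]
\caption{\textsc{Mixture}$(g,\Delta,\pi^1,\dots,\pi^k)$}\label{alg:mix}
\begin{algorithmic}[1]
\State query $g$ at i.i.d.\ $i_1,\dots,i_m\sim\mu$, where $m=\lceil2\ln(200k)/\gamma\rceil$; set $\omega_{1,j}\gets1$ for all $j$
\For{$t=1,\dots,m$}
\State $\pi^{(t)}\gets\sum_j\omega_{t,j}\pi^j/\sum_j\omega_{t,j}$
\State $\omega_{t+1,j}\gets\omega_{t,j}\big(1+h_{i_t}\pi^j_{i_t}/\pi^{(t)}_{i_t}\big)$ for all $j$
\EndFor
\State\Return $\bar\pi=\frac1m\sum_t\pi^{(t)}$
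\end{algorithmic}
\end{algorithm}

The pseudo-labels are built from trials. A \emph{trial} with a distribution $\nu$ of full support queries $32d$ i.i.d.\ indices $i_t\sim\nu$. Each model $j$ then computes a vector $\hat v^j\in V^j$ minimizing $\sum_t(v_{i_t}-y_{i_t})^2/\nu_{i_t}$. Model $j$ is \emph{confident} at instance $i$ if
\[
v_i^2/\nu_i\le\sum_tv_{i_t}^2/\nu_{i_t}\qquad\text{for all }v\in V^j .
\]
Given a distribution $\lambda$ on the models, the trial \emph{settles} $i$ if the models confident at $i$ have weight at least $3/4$. Neither notion involves the labels. Lemma~\ref{lem:trial} provides a distribution $\mathcal D_\lambda$ over $\nu$ under which every instance is settled with probability at least $1/2$.

Algorithm~\ref{alg:main} is the full procedure. It uses $\mu$ and $\gamma$ from \eqref{eq:mu} with $H=H_\eps$, and
\[
t_0=80\lceil\log_2(2k)\rceil,\qquad s_0=\Big\lceil80\Big(1+\frac{\log_2(200/\gamma)}{t_0}\Big)\Big\rceil,\qquad \pi^j_i=\frac{\norm{z^j_i}^2}{\norm{Z^j}_F^2}.
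\]
If $Z^j=0$, we let $\pi^j$ be uniform.

\begin{algorithm}[ht]
\caption{Adaptive Regression for Multiple Models}\label{alg:main}
\begin{algorithmic}[1]
\State give every model weight $1$
\For{phase $t=1,\dots,t_0$}
\State let $\lambda$ be the normalized weights; run $s_0$ independent trials, each with its own $\nu\sim\mathcal D_\lambda$
\State initialize $\tilde y^t,g^t,e^{t,1},\dots,e^{t,k}\in\R^n$ to zero
\For{each settled $i$, using the first trial that settles it}
\State $\tilde y_i^t\gets$ a $\lambda$-weighted median of $\hat v_i^j$ over the confident models $j$
\State define implicitly $g^t_i=(\tilde y^t_i-y_i)^2$, and $e_i^{t,j}=(\hat v^j_i-y_i)^2$ for confident $j$
\EndFor
\State query $\lceil1280/\gamma\rceil$ fresh indices from $\mu$; use them to compute $\est(g^t)$ and all $\est(e^{t,j})$
\State halve the weight of every $j$ with $\est(e^{t,j})\ge\est(g^t)/8$
\EndFor
\State $\cT\gets$ the $t_0/10$ phases with the smallest $\est(g^t)$
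\State $\tilde y\gets$ a coordinatewise median of $(\tilde y^t)_{t\in\cT}$;\quad $\Delta\gets\frac{16}{|\cT|}\sum_{t\in\cT}\est(g^t)$\label{line:pseudo}
\State with $r=y-\tilde y$ and $g_i=r_i^2$, compute $\bar\pi\gets\textsc{Mixture}(g,\Delta,\pi^1,\dots,\pi^k)$
\State query $F$, and $\lceil8\ln(100k)\rceil$ batches of $\lceil D_\eps\rceil+1$ i.i.d.\ indices from $\bar\pi$
\For{$j=1,\dots,k$}
\State choose $v^0\in V^j$ and $J$ with $\mu(J)\le\gamma$ minimizing $\norm{(\tilde y-v^0)_{J^c}}$; let $G=(I_j\cup J)^c$
\State average $z_i^jr_i\mathbf 1\{i\in G\}/\bar\pi_i$ over each batch; let $\xi$ be the median selection of the averages
\State $\hat\theta^j\gets U^{j\top}\big(v^0+(\tilde y-v^0)_{J^c}+r_{G\cap F_j}\big)+\xi$
\EndFor
\State\Return $\hat\theta^1,\dots,\hat\theta^k$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

In the next three statements, $A^1,\dots,A^k$ are arbitrary, $0<\eps\le1/100$, and $C$ is a sufficiently large absolute constant.

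\begin{theorem}[Adaptive Queries]\label{thm:main}
We have
\[
\Ad(C\eps)\lesssim(H_\eps+D_\eps)\log(2k)+d\log(2kd),\qquad \Ad(\eps/C)\gtrsim H_\eps+D_\eps+d .
\]
Algorithm~\ref{alg:main} attains the upper bound in $O(\log(2k))$ rounds. At accuracy $\eps/C$, one of the models needs $\Omega(D_\eps+d)$ queries on its own.
\end{theorem}

\begin{theorem}[One-shot Queries]\label{thm:one}
We have
\[
\One(C\eps)\lesssim T_\eps\log(2kd),\qquad\One(\eps/C)\ge T_\eps/5 .
\]
The upper bound is attained by solving one semidefinite program of polynomial size, followed by polynomially many arithmetic operations.
\end{theorem}

\begin{corollary}\label{cor:gap}
We have $\One(C\eps)\lesssim\min\{k,d\}\log(2kd)\,\Ad(\eps/C)\lesssim\log(2kd)\,\Ad(\eps/C)^2$.
\end{corollary}
\begin{proof}
By the two theorems, it suffices to show that $T_\eps\le\min\{H_\eps+kD_\eps,\,2dH_\eps\}$. The first bound follows by taking $B^j=U^j_{F_j}+Z^j$.

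For the second, let $q$ be an optimal detector and $N_j=\{i:q_i<1/2,\ \norm{u_i^j}^2>2d\eps q_i\}$. If $q(N_j)\ge1/2$, some $I\subseteq N_j$ has $1/2\le q(I)<1$. Then $d\eps\ge\norm{U^j_I}_F^2>2d\eps q(I)\ge d\eps$, a contradiction. So $\norm{U^j_{N_j}}\le\sqrt\eps$, and the feasible choice $B^j=U^j_{N_j^c}$ gives $t_i\le2dq_i$.
\end{proof}

For general models we identify a model with the set $\cF_j\subseteq\R^n$ of its prediction vectors. This covers networks in which all layers are trained.

\begin{theorem}[Nonlinear Models]\label{thm:general}
Let $p\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\cF_1,\dots,\cF_k$ contain $0$, and let $\cF\neq\{0\}$ be their union. Suppose that each model has a distribution $\pi^j$ and a learner which, for every $y$, uses $m$ i.i.d.\ queries from $\pi^j$ and with probability at least $1-1/(100k)$ returns $\hat v^j\in\cF_j$ with
\begin{equation}\label{eq:additive}
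\norm{\hat v^j-y}_p^p\le\inf_{v\in\cF_j}\norm{v-y}_p^p+\eps\norm y_p^p .
\end{equation}
Then $O\big(\eps^{-p}(m+\log(2k))+H_{\eps^p,p}(\cF)\log(2k)\big)$ queries in two rounds attain \eqref{eq:additive} for all $j$, with $C_p\eps$ in place of $\eps$, with probability at least $0.9$.
\item[(b)] Let $f$ be $L$-Lipschitz with $f(0)=0$. Then
\[
O_p\Big(\big(\eps^{-3}d^{\max\{p/2,1\}}\log^3(2d/\eps)+H_{\eps,p}\big)\log(2k)\Big)
\]
queries in two rounds attain \eqref{eq:neuron} for all $j$ and all $\theta$, with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.} Up to logarithms, the bound in (b) never exceeds that of \cite{HLST24}. A detection term is unavoidable in (a): by Lemma~\ref{lem:detect}, any networks with a linear output layer need $0.8H_{\eps,2}(\cF)$ queries under the squared loss. Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general}.

\subsection{Proof of Theorem~\ref{thm:main}}

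The upper bound rests on two lemmas. We state them, derive the bound, and then prove them.

\begin{lemma}[Mixture]\label{lem:mix}
Let $\pi^1,\dots,\pi^k$ be any distributions and suppose that $\Delta\ge[g]_\gamma$. With probability at least $0.99$, the output of Algorithm~\ref{alg:mix} and the sets in \eqref{eq:I} satisfy, for all $j$,
\[
\mu(I_j)\le8\gamma,\qquad\sum_{i\notin I_j}g_i\le2\Delta,\qquad\sum_{i\notin I_j}g_i\frac{\pi_i^j}{\bar\pi_i}\le6\Delta .
\]
\end{lemma}

\begin{lemma}[Pseudo-labels]\label{lem:pseudo}
Let $\tilde y,\Delta$ be as in Line~\ref{line:pseudo} and $g_i=(y_i-\tilde y_i)^2$. With probability at least $0.97$, we have $[g]_\gamma\le\Delta\lesssim\min_j\OPT_j$.
\end{lemma}

\paragraph{The Upper Bound.} Condition on both conclusions. Fix $j$, and write $U=U^j$, $Z=Z^j$, $I=I_j$, $v^*=UU^\top y$ and $\sigma=\sqrt\Delta+\sqrt{\OPT_j}\lesssim\sqrt{\OPT_j}$. Choose $J_0$ with $\mu(J_0)\le\gamma$ and $\norm{r_{J_0^c}}^2\le\Delta$. By the choice of $v^0$ and $J$,
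\[
\norm{(\tilde y-v^0)_{J^c}}\le\norm{(\tilde y-v^*)_{J_0^c}}\le\sigma .
\]
So $v^0-v^*$ has norm at most $2\sigma$ outside $J\cup J_0$. This vector lies in $V^j$, so \eqref{eq:light} gives $\norm{v^0-v^*}\le2\sigma/\sqrt{1-\eps}\le3\sigma$. Hence $\norm{y-v^0}\le4\sigma$.

Checking the sets $G$, $J$ and $I\setminus J$ separately shows that
\[
y-v^0=(y-v^0)_{I\cup J}+r_G+(\tilde y-v^0)_{J^c}-(\tilde y-v^0)_{I\setminus J}.
\]
Therefore
\[
U^\top y-\hat\theta^j=\underbrace{U^\top(y-v^0)_{I\cup J}}_{\text{(A)}}-\underbrace{U^\top(\tilde y-v^0)_{I\setminus J}}_{\text{(B)}}+\underbrace{(U_{F_j^c}-Z)^\top r_G}_{\text{(C)}}+\underbrace{Z^\top r_G-\xi}_{\text{(D)}}.
\]
Since $\mu(I\cup J)\le9\gamma$, the terms (A) and (B) have norms at most $4\sqrt\eps\sigma$ and $\sqrt\eps\sigma$ by \eqref{eq:light}. Term (C) has norm at most $\sqrt{2\eps\Delta}$, by the definition of $Z$ and Lemma~\ref{lem:mix}. For (D), one sample $z_ir_i\mathbf 1\{i\in G\}/\bar\pi_i$ has mean $Z^\top r_G$ and second moment
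\[
\norm Z_F^2\sum_{i\in G}g_i\frac{\pi_i^j}{\bar\pi_i}\le6\eps D_\eps\Delta .
\]
Each batch average is thus within $\sqrt{24\eps\Delta}$ of the mean with probability at least $3/4$. By Fact~\ref{fact:median}, (D) has norm at most $3\sqrt{24\eps\Delta}$ except with probability $1/(100k)$. A union bound gives \eqref{eq:goal2} with accuracy $C\eps$ for all $j$, with overall probability at least $0.95$.

Each phase is one round, since its query distributions depend only on $\lambda$. Two further rounds follow. The number of queries is
\[
O\big(t_0(ds_0+1/\gamma)+D_\eps\log(2k)\big)=O\big(d\log(2kH_\eps)+(H_\eps+D_\eps)\log(2k)\big).
\]
The stated bound follows from $d\ln H_\eps\le d\ln d+H_\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We have $\sum_i\mu_ih_i\le2\gamma$, because the set attaining $[g]_\gamma$ and its complement each contribute at most $\gamma$. The total weight $W_t=\sum_j\omega_{t,j}$ satisfies $W_{t+1}\le W_t(1+h_{i_t})$. Hence $\E W_{m+1}\le ke^{2\gamma m}$, and $W_{m+1}\le200ke^{2\gamma m}$ except with probability $1/200$.

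Consider the convex functions
\[
\phi_j(\pi)=\sum_i\mu_i\frac{h_i\pi_i^j}{h_i\pi_i^j+\pi_i}.
\]
Given $i_1,\dots,i_{t-1}$, the expectation of $\omega_{t,j}/\omega_{t+1,j}$ is $1-\phi_j(\pi^{(t)})\le e^{-\phi_j(\pi^{(t)})}$. Consequently
\[
\E\Big[\exp\Big(\sum_{t=1}^m\phi_j(\pi^{(t)})\Big)\Big/\omega_{m+1,j}\Big]\le1 .
\]
Except with probability $1/200$, this random variable is at most $200k$ for every $j$. On both events, convexity and $\omega_{m+1,j}\le W_{m+1}$ give
\[
\phi_j(\bar\pi)\le\frac1m\sum_t\phi_j(\pi^{(t)})\le\frac{2\ln(200k)}m+2\gamma\le3\gamma .
\]
It follows that $\mu\{i:h_i\pi_i^j>\bar\pi_i\}\le6\gamma$. Together with $\mu\{i:h_i=1\}\le2\gamma$, this bounds $\mu(I_j)$. For $i\notin I_j$ we have $g_i=\Delta\mu_ih_i/\gamma$, which gives the second claim. For such $i$, the $i$-th term of $\phi_j(\bar\pi)$ is also at least $\mu_ih_i\pi_i^j/(2\bar\pi_i)$, which gives the third.
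\end{proof}

Lemma~\ref{lem:pseudo} needs the following properties of a trial. Part (a) holds even if $\nu$ is badly suited to model $j$.

\begin{lemma}\label{lem:trial}
(a) For every $\nu$ and $j$, the expected sum of $(\hat v_i^j-y_i)^2$ over the instances at which $j$ is confident is at most $4\OPT_j$.

(b) For every $\lambda$ there is a finitely supported distribution $\mathcal D_\lambda$, not depending on $y$, such that a trial with $\nu\sim\mathcal D_\lambda$ settles each instance with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $m=32d$ and draw one more index $i_0\sim\nu$. Let $P$ be the orthogonal projection of $\R^{m+1}$ onto $\{(v_{i_t}/\sqrt{\nu_{i_t}})_{t=0}^m:v\in V^j\}$. The entry $P_{00}$ is the maximum of $x_0^2/\norm x^2$ over this subspace. Hence $j$ is confident at $i_0$ exactly when $P_{00}\le1/2$.

(a) Put $b=(y_{i_t}/\sqrt{\nu_{i_t}})_{t=0}^m$ and $\zeta=b-Pb$. Obtain $b'$ from $b$ by replacing $b_0$ with $\hat v^j_{i_0}/\sqrt{\nu_{i_0}}$. Then $\hat v^j$ gives a least-squares fit to $b'$, so $(b'-Pb')_0=0$. Subtracting yields $\zeta_0=(1-P_{00})(b_0-b_0')$. By exchangeability, the expectation in (a) is
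\[
\E\big[(b_0-b'_0)^2\mathbf 1\{P_{00}\le1/2\}\big]\le4\E\zeta_0^2=\frac4{m+1}\E\norm\zeta^2\le4\OPT_j .
\]
The last step compares $Pb$ with the fit given by the optimal $v\in V^j$.

(b) Exchangeability also gives $\E P_{00}\le d/(m+1)$. So each model fails to be confident at $i_0$ with probability less than $1/16$. Let $a_i(\nu)$ be the probability that the trial does not settle $i$. Markov's inequality shows that $\langle\nu,a(\nu)\rangle<1/4$ for every $\nu$ of full support.

If (b) fails, the convex hull of the vectors $a(\nu)$ is disjoint from $\{x:\max_ix_i\le1/2\}$. Separating these convex sets gives a distribution $\nu^0$ with $\langle\nu^0,a(\nu)\rangle\ge1/2$ for all $\nu$. Let $\nu$ be the average of $\nu^0$ and the uniform distribution. Then $\langle\nu,a(\nu)\rangle\ge1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
We first bound $\Delta$. Condition on the history before phase $t$. An instance remains unsettled after $s-1$ trials with probability at most $2^{-(s-1)}$, independently of trial $s$. Lemma~\ref{lem:trial}(a) therefore gives $\E\est(e^{t,j})\le8\OPT_j$.

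For every $i$, the models with $e_i^{t,j}\ge g_i^t$ have $\lambda$-weight at least $3/8$. This is trivial if $i$ is unsettled. Otherwise, at least half of the confident weight predicts a value at least as far from $y_i$ as the median. Hence
\[
\sum_j\lambda_j\min\{\est(e^{t,j}),\est(g^t)\}\ge\sum_j\lambda_j\est\big(\min\{e^{t,j},g^t\}\big)\ge\tfrac38\est(g^t).
\]
The models whose weights are halved thus carry at least a quarter of the weight; if $\est(g^t)=0$, all weights are halved. So the final total weight is at most $k(7/8)^{t_0}$, and every model is halved in at least $t_0\log_2(8/7)-\log_2k\ge t_0/10$ phases. By the choice of $\cT$, for every $j$,
\[
\sum_{t\in\cT}\est(g^t)\le8\sum_{t=1}^{t_0}\est(e^{t,j}).
\]
Taking expectations gives $\E\Delta\lesssim\min_j\OPT_j$. Thus $\Delta\lesssim\min_j\OPT_j$ with probability at least $0.99$.

It remains to show that $[g]_\gamma\le\Delta$. We discard three kinds of exceptions.
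\begin{itemize}
\item Call phase $t$ bad if $[g^t]_{\gamma/16}>2\est(g^t)$. By Lemma~\ref{lem:trim}, this has probability at most $e^{-10}<1/8000$. With probability at least $0.99$, at most $t_0/80=|\cT|/8$ phases are bad.
\item Let $J_1$ consist of the instances left unsettled in at least $|\cT|/8$ phases. Each instance belongs to $J_1$ with probability at most $2^{t_0}2^{-s_0t_0/80}\le\gamma/200$. So $\mu(J_1)\le\gamma/2$ with probability at least $0.99$.
\item Let $K_t$ be a set attaining $[g^t]_{\gamma/16}$. Let $J_2$ consist of the instances that lie in $K_t$ for at least $|\cT|/8$ phases $t\in\cT$. Then $\mu(J_2)\le\gamma/2$.
\end{itemize}
Take $i\notin J_1\cup J_2$. At least half of the phases $t\in\cT$ satisfy $(\tilde y_i^t-y_i)^2\ge g_i$. At least $|\cT|/8$ of these are not bad, settle $i$, and have $i\notin K_t$. Summing over $i$ gives
\[
\sum_{i\notin J_1\cup J_2}g_i\le\frac8{|\cT|}\sum_{t\in\cT\text{ not bad}}\ \sum_{i\notin K_t}g_i^t\le\Delta .\qedhere
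\]
\end{proof}

\paragraph{The Lower Bound.} Since $\OPT_j\le\norm y^2$, guarantee \eqref{eq:goal} implies \eqref{eq:additive}. The next lemma therefore gives the term $H_\eps$.

\begin{lemma}\label{lem:detect}
Let $p=2$ and let each $\cF_j$ be closed under nonnegative scaling. If an algorithm makes at most $m$ queries and attains \eqref{eq:additive} for all $j$ with probability at least $0.9$ for every $y$, then $m\ge0.8H_{\eps,2}(\bigcup_j\cF_j)$.
\end{lemma}
\begin{proof}
Let $a_i$ be the probability that $i$ is queried when $y=0$, so that $\sum_ia_i\le m$. On this input the only valid output is $0$. Suppose that $v\in\cF_j$ and $\tau=\norm{v_I}^2/\norm v^2>\eps$. For $y=v_I$ we have $\norm{\tau v-y}^2=(1-\tau)\norm y^2$, so $\hat v^j=0$ is invalid. Run the algorithm on both inputs with the same random seed. With probability at least $0.8$ both runs succeed, and then the run on $0$ must have queried a point of $I$. Thus $a(I)\ge0.8$, and $a/0.8$ is a detector.
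\end{proof}

The other lower bounds use Gaussian labels. Fix $U=U^j$. For $y\sim N(0,\Sigma)$ and a fixed $Q\subseteq[n]$, let $\rho(Q)^2=\E\norm{U^\top y-\E[U^\top y\mid y_Q]}^2$.

\begin{lemma}\label{lem:gauss}
(a) Let $\tr\Sigma\le2$. Suppose an adaptive algorithm, run on $y\sim N(0,\Sigma)$, returns $\hat\theta$ with $\norm{\hat\theta-U^\top y}^2\le\eta\norm y^2$ with probability at least $0.9$. Then its query set $Q$ satisfies $\rho(Q)^2\le1000\eta$ with probability at least $1/2$.

(b) Let $Z\ne0$ have the shape of $U$, let $s$ be a distribution on $[n]$, and take $\Sigma=(ZZ^\top)^{1/2}/\norm Z_*+\diag(s)$, which has trace $2$. If $W_Q=0$ and the sum below is finite, then
\[
\langle W,U\rangle\le\rho(Q)\Big(\norm Z_*+\Big(\sum_i\frac{\norm{w_i-z_i}^2}{s_i}\Big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
(a) By Markov's inequality for $\norm y^2$, the squared error is at most $20\eta$ with probability at least $0.8$. Given the seed, the event that the query set equals $Q$ is determined by $y_Q$. Hence, given the seed and the answers, $X=U^\top y-\hat\theta$ is Gaussian, and the eigenvalues $\kappa_l$ of its covariance sum to $\rho(Q)^2$. Whatever its mean,
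\[
\Pr\{\norm X^2\le20\eta\}\le e\,\E e^{-\norm X^2/(20\eta)}\le e\prod_l\Big(1+\frac{\kappa_l}{10\eta}\Big)^{-1/2}\le e\Big(1+\frac{\rho(Q)^2}{10\eta}\Big)^{-1/2}.
\]
This is below $0.3$ when $\rho(Q)^2>1000\eta$, and the claim follows.

(b) Write $\E[U^\top y\mid y_Q]=M^\top y$ with $M=M_Q$, and put $X=U-M$. Then $\rho(Q)^2=\tr(X^\top\Sigma X)$ and $\langle W,U\rangle=\langle Z,X\rangle+\langle W-Z,X\rangle$. If $Z$ has singular values $\sigma_l$ and left singular vectors $\psi_l$, then
\[
\langle Z,X\rangle\le\sum_l\sigma_l\norm{X^\top\psi_l}\le\Big(\norm Z_*\sum_l\sigma_l\norm{X^\top\psi_l}^2\Big)^{1/2}\le\norm Z_*\,\rho(Q).
\]
For the other term, use Cauchy--Schwarz and $\sum_is_i\norm{x_i}^2\le\rho(Q)^2$.
\end{proof}

Consider an algorithm with accuracy $\eta=10^{-5}\eps$ and at most $m$ queries. By Lemma~\ref{lem:gauss}(a), for every model and every $\Sigma$ of trace at most $2$,
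\begin{equation}\label{eq:rho}
\Pr\{\rho(Q)\le\sqrt\eps/10\}\ge1/2 .
\end{equation}
Suppose that $m<D_\eps/2$, and let $Z=Z^j$ attain $D_\eps$. Each $z_i$ is either zero or an orthogonal projection of $u_i$, so $\langle z_i,u_i\rangle=\norm{z_i}^2\le\eps$. Also $\norm Z_*\le\norm Z_F^2/\sqrt\eps=\sqrt\eps D_\eps$. Apply Lemma~\ref{lem:gauss}(b) with $s=\pi^j$ and $W=Z_{Q^c}$. For every $Q$ with $|Q|\le m$,
\[
\eps D_\eps/2\le\langle W,U\rangle\le\rho(Q)\big(\sqrt\eps D_\eps+\sqrt{m\eps D_\eps}\big)\le2\sqrt\eps D_\eps\,\rho(Q).
\]
This contradicts \eqref{eq:rho}, so $m\ge D_\eps/2$.

Finally, take a model with $d_j=d$ and $y=U^j\theta$ for a standard Gaussian $\theta$. Success requires recovering $\theta$ exactly. After fewer than $d$ queries, the conditional law of $\theta$ has no atoms, so $m\ge d$. Each of the last two arguments involves only one model. This proves Theorem~\ref{thm:main}.\qed

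\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{The Lower Bound.} Consider a one-shot algorithm with accuracy $10^{-5}\eps$ and at most $m$ queries. Let $a_i=\Pr\{i\in Q\}$ and $K=\{i:a_i>1/4\}$, so that $|K|\le4m$. Fix $U=U^j$. We claim that every $Z$ with $Z_K=0$ satisfies
\begin{equation}\label{eq:dual}
\langle Z,U\rangle\le\sqrt\eps\,\norm Z_*+\sum_i\sqrt{\eps a_i}\,\norm{z_i}.
\end{equation}
Assume $Z\neq0$, and use Lemma~\ref{lem:gauss}(b) with $s_i$ proportional to $\sqrt{a_i}\norm{z_i}$. If all these numbers vanish, take any $s$. Let $\mathcal G$ be the event in \eqref{eq:rho} and $a_i'=\Pr\{i\in Q\mid\mathcal G\}\le2a_i$. Set $w_i=z_i\mathbf 1\{i\notin Q\}/(1-a_i')$ for $i\notin K$, and $w_i=0$ for $i\in K$. Then
\[
\E[W\mid\mathcal G]=Z,\qquad\E\big[\norm{w_i-z_i}^2\mid\mathcal G\big]\le4a_i\norm{z_i}^2 .
\]
Average the inequality of the lemma given $\mathcal G$ and apply Jensen's inequality. This yields $\langle Z,U\rangle\le\frac{\sqrt\eps}{10}\big(\norm Z_*+2\sum_i\sqrt{a_i}\norm{z_i}\big)$, which proves \eqref{eq:dual}.

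Among matrices vanishing on $K$, the right side of \eqref{eq:dual} is the support function of the compact convex set
\[
\{M+B:\norm M\le\sqrt\eps,\ \norm{b_i}^2\le\eps a_i\text{ for all }i\}.
\]
Hence $U_{K^c}=M+B$ for such a pair. The matrices $B^j=U_K+B$ obtained in this way show that $T_\eps\le|K|+\sum_ia_i\le5m$.

\paragraph{The Upper Bound.} Let $B^1,\dots,B^k$ be any feasible matrices in the definition of $T_\eps$. In this paragraph we only need $\eps\le1/16$. A \emph{batch} queries each $i$ independently with probability $t_i$. Let $S$ be diagonal, with entry $1/t_i$ at the queried indices and $0$ elsewhere. Fix $j$ and drop it from the notation. Since $\norm{b_i}^2\le\eps t_i$ whenever $t_i<1$, every $x\in\R^n$ satisfies
\[
\E\norm{B^\top Sx-U^\top x}^2=\norm{(B-U)^\top x}^2+\sum_i\frac{(1-t_i)\norm{b_i}^2}{t_i}x_i^2\le2\eps\norm x^2 .
\]
Let $\theta^*=U^\top y$. Taking $x=y-U\theta$, the step $\theta'=\theta+B^\top S(y-U\theta)$ with a fresh batch satisfies
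\begin{equation}\label{eq:step}
\E\norm{\theta'-\theta^*}^2\le2\eps\big(\norm{\theta-\theta^*}^2+\OPT\big).
\end{equation}
We draw $2\ell$ batches in advance and share them among all models.

The first $\ell$ steps, started from $0$, produce $\Lambda y$ for a known random matrix $\Lambda$ that does not depend on $y$. Apply \eqref{eq:step} to the columns of $U$ and to $r^*=y-U\theta^*$, each viewed as a label vector. This gives
\[
\E\norm{\Lambda U-\mathrm{Id}}_F^2\le d\,8^{-\ell},\qquad\E\norm{\Lambda r^*}^2\le4\eps\OPT .
\]
The event $\mathcal E=\{\norm{\Lambda U-\mathrm{Id}}\le1/2\}$ therefore fails with probability at most $4d\,8^{-\ell}$. On $\mathcal E$, restart from
\[
\theta_0=(\Lambda U)^{-1}\Lambda y=\theta^*+(\Lambda U)^{-1}\Lambda r^* .
\]
Use the other batches to compute iterates $\theta_1,\dots,\theta_\ell$, and output the median selection of $\theta_0,\dots,\theta_{\ell-1}$.

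If $\OPT=0$, all iterates equal $\theta^*$. Otherwise put $X_s=1+\norm{\theta_s-\theta^*}^2/(16\eps\OPT)$, so that $\E[X_0\mathbf 1_{\mathcal E}]\le2$. By \eqref{eq:step}, the conditional mean of $X_{s+1}$ is at most $1+X_s/8$. This is always at most $9X_s/8$, and at most $X_s/4$ if $X_s\ge8$. Let $c_s$ count the indices $s'<s$ with $X_{s'}\ge8$. Then $X_s4^{c_s}(8/9)^s$ is a supermartingale, and so
\[
\Pr\{\mathcal E\text{ and }c_\ell\ge\ell/2\}\le2(9/16)^\ell .
\]
If $c_\ell<\ell/2$, Fact~\ref{fact:median} bounds the squared error by $O(\eps\OPT)$. With $\ell=O(\log(2kd))$, all models succeed with probability at least $0.95$. We abort if the batches contain more than $40\ell\sum_it_i$ queries, which has probability at most $0.05$.

\paragraph{Computing the Design.} Consider the semidefinite program
\[
\min\sum_ix_i\quad\text{subject to}\quad x\in[0,1]^n,\quad\norm{\diag(1-x)U^j-M^j}\le\sqrt\eps,\quad\norm{m_i^j}^2\le\eps x_i\quad\text{for all }i,j.
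\]
Its value is at most $T_\eps$, as $x=t$ and $M^j=\diag(1-t)B^j$ are feasible. Conversely, given a feasible point, set $b_i^j=u_i^j$ if $x_i\ge1/2$, and $b_i^j=m_i^j/(1-x_i)$ otherwise. These matrices are feasible for $T_{4\eps}$, with cost at most $2\sum_ix_i$. Using them in the algorithm above proves the theorem. Solving the program only to inverse-polynomial accuracy affects just the constants.\qed

\section{Examples}

Three examples show how the parameters compare. Throughout, $\eps$ is a sufficiently small constant.

\paragraph{Adaptivity Gives a Quadratic Saving.} Split the instances into $k$ blocks of size $2^d$. Let the rows of $A^j$ be the vectors of $\{\pm1\}^d$ on block $j$, and zero elsewhere. Then $T=kd$. The fourth moment of a Rademacher sum is at most three times its squared variance. By Cauchy--Schwarz, a set containing less than an $\eps^2/3$ fraction of each block is therefore not influential. So $H_\eps\le3k/\eps^2$, and $\tilde O(k+d)$ adaptive queries suffice.

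For a one-shot algorithm, apply Lemma~\ref{lem:gauss}(a) with $\Sigma=U^jU^{j\top}/d$. If $Q$ has $m_j$ points in block $j$, then $\rho(Q)^2\ge1-m_j/d$. Hence $m_j\ge d/2$ with probability at least $1/2$. The law of $Q$ is the same for all $j$, so at least $kd/4$ queries are needed. Corollary~\ref{cor:gap} is thus tight up to logarithms.

These labels have $\OPT_j=0$, so the lower bound also applies to \eqref{eq:neuron} with $p=2$ and $f$ the identity. By Theorem~\ref{thm:general}(b), one extra round then reduces the cost of the problem in \cite{HLST24} from $\Omega(kd)$ to $\tilde O(k+d)$.

\paragraph{Maximum Leverage Can Be Wasteful in One Shot.} Let $d=1$, $n=k+1$ and $U^j=\sqrt{1-\eps}\,e_{k+1}+\sqrt\eps\,e_j$, where the $e_i$ are the standard basis vectors. Then $T\ge\eps k$, whereas $B^j=\sqrt{1-\eps}\,e_{k+1}$ gives $T_\eps\le1$. Hence $\One(C\eps)=O(\log(2k))$. On the other hand $H_{\eps/2}\ge k$. The label complexity can thus change sharply when the accuracy changes by a constant factor, and the factor $C$ in our theorems cannot simply be absorbed into the number of queries.

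\paragraph{The Factor $\log k$ Is Needed.} Let $U$ be an orthonormal basis for one block of the first example, with $r$ columns. Take the lines spanned by $Ux$, where $x$ ranges over a $\frac12$-net of the unit sphere of $\R^r$ of size $k\le5^r$. Then $d=1$, and $H_\eps$, $D_\eps$ and $T_\eps$ are all $O(\eps^{-2})$. A solution of \eqref{eq:goal} estimates each $\langle x,U^\top y\rangle$ to within $\sqrt\eps\norm y$. The vector that fits these estimates best in maximum error lies within $4\sqrt\eps\norm y$ of $U^\top y$. Lemma~\ref{lem:gauss}(a) with $\Sigma=UU^\top/r$ now shows that $r/2=\Omega(\log k)$ queries are needed, even adaptively.

\section{Conclusion}

We have determined the adaptive and one-shot label complexities of least-squares regression on any collection of representations, up to one logarithmic factor and a constant change in accuracy. With adaptivity, additional models cost only their detection number. Without it, the cost is a smoothed sum of maximum leverage scores and can be quadratically larger. The additive upper bound carries over to nonlinear models and all $\ell_p$ losses with $p\ge1$.

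Three questions remain open. The first is whether a near-optimal detector can be computed efficiently. The second is whether a constant number of rounds suffices for the relative-error guarantee. The third is to find matching instance-wise bounds for nonlinear models and for $p\ne2$.

\appendix
\section{Results for Nonlinear Models}\label{app:general}

We prove Theorem~\ref{thm:general}. The next lemma lets every model simulate its own sampling distribution from one shared sample, on a slightly modified label vector.

\begin{lemma}[Label Sharing]\label{lem:share}
Let $\mu,\gamma$ be as in \eqref{eq:mu}, let $\pi^1,\dots,\pi^k$ be distributions, and let $\eta\in(0,1)$ and $m\ge1$. There is a two-round procedure with $O(\gamma^{-1}\log(2k)+\eta^{-1}(m+\log(2k)))$ queries and the following properties.
\begin{enumerate}
\item[(i)] The first round outputs sets $N_1,\dots,N_k$. With probability at least $0.97$, there are sets $I_j$ with $\mu(I_j)\le8\gamma$ and $\norm{y_{N_j\setminus I_j}}_p^p\le\eta\norm y_p^p$ for all $j$.
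\item[(ii)] Given the first round, each model $j$ has an i.i.d.\ sequence of indices from $\pi^j$. With probability at least $0.99$, the second round reveals the first $m$ indices of every sequence, with their labels under $y^j:=y_{N_j^c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_i=|y_i|^p$. The first round draws two independent samples from $\mu$. The first has size $\lceil40/\gamma\rceil$ and gives $\Delta=2\est(g)$. By Lemma~\ref{lem:trim} and Markov's inequality, $[g]_\gamma\le\Delta\le200\norm y_p^p$ with probability at least $0.98$. The second sample is used to run Algorithm~\ref{alg:mix}. Put $K=1200/\eta$ and $N_j=\{i:\pi_i^j>K\bar\pi_i\}$. Lemma~\ref{lem:mix} gives $\sum_{i\in N_j\setminus I_j}g_i\le6\Delta/K$, proving (i).

For (ii), consider an infinite i.i.d.\ stream from $\bar\pi$. Model $j$ accepts a stream element $i$ with probability $\mathbf 1\{i\notin N_j\}\pi_i^j/(K\bar\pi_i)$. If it does not accept, then with probability $\pi^j(N_j)/(K-\pi^j(N_j^c))\le1$ it draws an index from $\pi^j$ conditioned on $N_j$. The label of such an index under $y^j$ is zero and needs no query. Each step thus yields index $i$ with probability exactly $\pi_i^j/K$, so the resulting indices are i.i.d.\ from $\pi^j$. We query the first $O(K(m+\log(2k)))$ elements of the stream. By the Chernoff and union bounds, they yield $m$ indices for every model with probability at least $0.99$.
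\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Apply Lemma~\ref{lem:share} with $H=H_{\eps^p,p}(\cF)$ and $\eta=\eps^p$, and run learner $j$ on its simulated sample. With probability at least $0.95$, (i) and (ii) hold and every learner attains \eqref{eq:additive} for its vector $y^j$.

Let $\Psi(v;y)=\norm{v-y}_p^p-\norm y_p^p$, which is a sum over coordinates. We claim that
\begin{equation}\label{eq:transfer}
|\Psi(v;y)-\Psi(v;y^j)|\lesssim_p\eps\norm y_p^p\qquad\text{for all }v\in\cF_j\text{ with }\norm v_p\le3\norm y_p .
\end{equation}
We use $|a^p-b^p|\le p\max\{a,b\}^{p-1}|a-b|$ for $a,b\ge0$, together with the triangle inequality. The detector gives $\norm{v_{I_j}}_p\le3\eps\norm y_p$, so the coordinates in $I_j$ contribute $O_p(\eps\norm y_p^p)$ to each of the two terms. Outside $I_j$, the vectors $y$ and $y^j$ are at distance at most $\eps\norm y_p$, so the remaining contributions differ by $O_p(\eps\norm y_p^p)$. This proves \eqref{eq:transfer}.

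Since $0\in\cF_j$, the output satisfies $\norm{\hat v^j}_p\le3\norm y_p$. For the same reason, the infimum for $y$ may be restricted to $\norm v_p\le2\norm y_p$. For each such $v$ we have $\Psi(\hat v^j;y^j)\le\Psi(v;y^j)+\eps\norm y_p^p$. Applying \eqref{eq:transfer} to both sides completes the proof.
\end{proof}

Part (b) uses the following single-model result.

\begin{lemma}[{\cite[Lemma 3.9]{HLST24}}]\label{lem:hlst}
Let $p\ge1$, let $A\in\R^{n\times d}$ have rank $d$, let $f$ be $L$-Lipschitz with $f(0)=0$, and fix $R>0$. Let $S$ have $m$ i.i.d.\ rows, equal to $(m\pi_i)^{-1/p}e_i^\top$ with probability $\pi_i=w_i(A)/d$. If $m\ge C_p\eps^{-2}d^{\max\{p/2,1\}}\log^3(2d/\eps)$, then with probability at least $0.9$,
\[
\Big|\norm{S(f(A\theta_1)-f(A\theta_2))}_p^p-\norm{f(A\theta_1)-f(A\theta_2)}_p^p\Big|\le\eps L^pR^p
\]
for all $\theta_1,\theta_2$ with $\norm{A\theta_1}_p,\norm{A\theta_2}_p\le R$.
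\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Apply Lemma~\ref{lem:share} with $H=H_{\eps,p}$, $\eta=\eps$ and $\pi^j_i=w_i(A^j)/d_j$. Request enough indices for each model to form $\lceil8\ln(100k)\rceil$ independent matrices $S$ as in Lemma~\ref{lem:hlst}. This gives the stated number of queries.

Condition on a first round satisfying (i), and fix $A=A^j$. Let $\theta^\circ$ minimize $\norm{f(A\theta)-y}_p^p+\eps L^p\norm{A\theta}_p^p$, and let $\Phi$ be the minimum. Since $|f(x)|\le L|x|$, we have $\eps\norm y_p^p\lesssim_p\Phi$. The detector gives $\norm{f(A\theta^\circ)_{I_j}}_p^p\le\eps L^p\norm{A\theta^\circ}_p^p$, so $\norm{y_{I_j}}_p^p\lesssim_p\Phi$ as well. Thus
\[
\norm{y-y^j}_p^p\le\eps\norm y_p^p+\norm{y_{I_j}}_p^p\lesssim_p\Phi,\qquad\norm{f(A\theta^\circ)-y^j}_p^p\lesssim_p\Phi .
\]

We now follow the regularization argument of \cite{GTX24}. For each $S$, let $\hat\theta$ minimize
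\[
\norm{S(f(A\theta)-y^j)}_p^p+\eps L^p\norm{A\theta}_p^p .
\]
If $\Phi=0$, then $y=0$ and $\hat\theta=0$, so assume $\Phi>0$. By Markov's inequality, this objective is $O_p(\Phi)$ at $\theta^\circ$ with probability at least $0.9$. In that case $\norm{S(f(A\hat\theta)-f(A\theta^\circ))}_p^p\lesssim_p\Phi$. Moreover, $\norm{A\hat\theta}_p$ and $\norm{A\theta^\circ}_p$ are at most a number $R$, independent of $S$, with $R^p=O_p(\Phi/(\eps L^p))$. Lemma~\ref{lem:hlst} then gives $\norm{f(A\hat\theta)-f(A\theta^\circ)}_p^p\lesssim_p\Phi$. Hence $\norm{f(A\hat\theta)-y}_p^p\lesssim_p\Phi$ with probability at least $0.8$.

Median selection in $\ell_p$ among the vectors $f(A\hat\theta)$ lowers the failure probability to $1/(100k)$. A union bound over the models and over (i) and (ii) completes the proof.
\end{proof}

\end{document}
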